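# Graph-Based Optimization with Noisy Observations When Convexity Fails at a Fraction of the Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2019) showed that a function on a graph can be minimized from noisy observations, at a cost independent of the size of the graph, if every node has a strongly convex path to the minimizer. We determine the minimax sample complexity when a fraction $\nu$ of the nodes may have no such path. For maximum degree $d$ and convexity constant $m$, accuracy $\epsilon$ costs order $\epsilon^{-2}$ observations down to the threshold $\nu^{\log(1+m)/\log(d-1)}$, provided $\nu\le 1/2$. Below the threshold the cost follows a steeper power law, with a fractional power of a logarithm when $d$ is even. Our lower bound applies to all algorithms, and a local beam search matches it up to factors that depend only on $d$ and $m$. We also construct trees on which hill climbing and simulated annealing are polynomially suboptimal, however they are restarted.

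## 1 Introduction

Local search is often used to optimize a noisy objective over a set too large to enumerate, such as the possible layouts of a web page. Nguyen et al. (2019) proposed an explanation for its success. They observed that in applications many nodes have a descending path to the optimum, and they formalized this as a notion of convexity on graphs. Under this condition, they proved guarantees for a greedy method, Explore-Descend, and for simulated annealing, that do not involve the number of nodes.

Their observation concerns *many* nodes, but their definition requires a suitable path from *every* node. Their weaker notion of near convexity also constrains every node, since it allows only local minima that are easy to leave. On real data, they run the greedy method with random restarts.

We ask how far the theory extends when the condition fails at a fraction of the nodes. The exceptional nodes may have arbitrary values and may form deep, wide traps. Even a small fraction matters, because descending paths can merge and lead almost all starting points to the same trap.

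### 1.1 Related Work

Without structure, finding an $\epsilon$-optimal node among $n$ takes order $n/\epsilon^2$ observations (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). Optimistic planning and hierarchical bandits (Hren and Munos, 2008; Grill et al., 2015) search a rooted tree whose values are resolved at a geometric rate. Their worst-case exponents involve the full branching factor, which here would be $d-1$. We show that the correct base in our problem is at most $d/2$.

Work on the query complexity of local search (Aldous, 1983; Brânzei et al., 2024, 2026) concerns finding a local minimum from exact values. Avi and Musco (2026) and Waizer and Danieli (2026) study the sparsity of almost navigable graphs, a different fractional relaxation of greedy search. Prokhorenkova and Shekhovtsov (2020) analyze beam search on random proximity graphs. The idea that a population of searchers can beat independent restarts is central to Aldous and Vazirani (1994). We know of no earlier minimax result for the class studied here.

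Our path counts use ideas from the spectral bounds of Kwapisz (1996) and Hayes (2006), together with Berger's power inequality. Our hard instances are butterfly networks of varying width, combined with the usual change-of-measure argument for bandits.

### 1.2 Contributions

Let $d\ge3$ and $1\le k\le\lceil d/2\rceil$. A *$(d,k)$-graph* is a connected undirected graph of maximum degree at most $d$ in which each edge can be assigned to one of its endpoints so that no node receives more than $k$ edges. Taking $k=\lceil d/2\rceil$ gives all connected graphs of maximum degree at most $d$, by an Eulerian orientation. Smaller $k$ describes sparse graphs with hubs. For example, trees have $k=1$, and a symmetrized $k$-nearest-neighbor graph has such an assignment by construction.

Suppose that at most a fraction $\nu\in[0,1)$ of the nodes lack an $m$-strongly convex path to the minimizer. Define

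$$
L=\frac{\log(1/\epsilon)}{\log(1+m)},\qquad J=\frac{\log(1/\nu)}{\log(d-1)},\qquad t=\max\{L-J,0\}.
$$

A convex path reaches accuracy $\epsilon$ in about $L$ steps, and a random start is unlikely to meet an exceptional node in much fewer than $J$ steps. Thus $t$ counts the steps that are exposed to traps. Put

$$
\kappa=\sqrt{k(d-k)},\qquad 
\theta=\begin{cases}\log\frac{k^2}{k^2-1}\Big/\log\frac{k+1}{k-1}&\text{if } d=2k,\\ 0&\text{otherwise,}\end{cases}
\qquad \Phi(t)=\frac{\kappa^t}{(1+t)^\theta}.
$$

Our main result (Theorems 2 and 3) is that the minimax sample complexity over $(d,k)$-graphs with at most $n$ nodes is

$$
N^*\asymp \frac{W}{\epsilon^2},\qquad\text{where}\quad W=\min\left\{1+\nu n,\ \frac{\Phi(t)}{1-\nu}\right\}. \tag{1}
$$

This holds for all $\epsilon\le1/2$, $\nu\in[0,1)$ and $2\le n\le\infty$. The hidden factors are polynomial in $d$, $m$ and $1/m$, and do not depend on $\epsilon$, $\nu$ or $n$.

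So the cost can be bounded independently of the size of the graph for every $\nu<1$. However, for fixed $d,m$ and unbounded $n$, the rate $\epsilon^{-2}$ survives as $\epsilon\to0$ if and only if $\nu=O(\epsilon^{\log(d-1)/\log(1+m)})$.

The table gives examples for $m=1$, fixed $\nu\in(0,1)$ and $n=\infty$. The last column is the bound obtained by best-arm identification on a random sample of nodes (Section 1.4).

| Graphs | Minimax rate | Random sampling |
|---|---|---|
| Maximum degree 3 | $\epsilon^{-5/2}$ | $\epsilon^{-3}$ |
| Maximum degree 4 | $\epsilon^{-3}(\log\frac1\epsilon)^{-\log_3(4/3)}$ | $\epsilon^{-2-\log_23}$ |
| Trees of maximum degree 5 | $\epsilon^{-3}$ | $\epsilon^{-4}$ |

Restarts do not achieve (1) in general. On trees $\Phi(t)=(d-1)^{t/2}$, whereas for even $d$ both algorithms of Nguyen et al. can need order $((d-1)/2)^t$ steps (Theorem 4).

### 1.3 Notations

The unknown function is $f:V\to[0,1]$, with a global minimizer $x^*$ and minimum $f^*$. A node is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$. An observation of $x$ returns $f(x)$ plus independent, centered, 1-sub-Gaussian noise. A path is *descending* if $f$ strictly decreases along it.

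We write $[K]=\{1,\dots,K\}$, and $\overline{\mathcal N}_x$ for the set consisting of $x$ and its neighbors. Set

$$
b=d-1,\qquad \lambda=\frac1{1+m},\qquad \alpha=1-\lambda .
$$

A ball of radius $r$ has at most $\min\{3b^r,(d+1)^r\}$ nodes. The symbols $\lesssim,\gtrsim,\asymp$ hide factors bounded by a fixed polynomial in $d,m,1/m$.

We have $\sqrt b\le\kappa\le d/2$. If $d=2k$, then $\kappa\ge 2$ and $\theta\le k/(2(k^2-1))\le1/3$. Hence in all cases $\Phi$ is increasing, $\Phi(0)=1$, and $\Phi(t+a)\le\kappa^a\Phi(t)$ for $a\ge0$.

### 1.4 Convexity with Exceptions

Following Nguyen et al., a descending path is *$m$-strongly convex* if each decrease of $f$ along it is at least $1+m$ times the next one.

**Definition 1.** A node is *good* if it is $x^*$ or has an $m$-strongly convex path to $x^*$. The other nodes are *bad*, and form the set $\mathcal B$. The function is *$(m,\nu)$-convex* if $|\mathcal B|\le\nu|V|$.

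The case $\nu=0$ is the strongly convex class of Nguyen et al. The quantity $N^*$ is the least budget with which, on every $(d,k)$-graph with at most $n$ nodes, some algorithm finds an $\epsilon$-optimal node of every $(m,\nu)$-convex function with probability at least $2/3$. The algorithm may know the graph and all parameters, and may observe any node.

The following is essentially Lemma 1 of Nguyen et al.

**Lemma 1.** *Every good node $x\ne x^*$ has a good neighbor $z$ with $f(z)-f^*\le\lambda(f(x)-f^*)$.*

*Proof.* Let $z$ be the next node on a strongly convex path from $x$ to $x^*$. The rest of the path shows that $z$ is good. Summing the decreases gives $f(x)-f^*\le(f(x)-f(z))/\alpha$, which rearranges to the claim. ∎

In particular, each good node is within distance $\lceil L\rceil$ of an $\epsilon$-optimal node, so the latter have density $\gtrsim(1-\nu)b^{-L}$. Best-arm identification on a random sample therefore gives the baseline $N^*\lesssim b^L/((1-\nu)\epsilon^2)$.

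## 2 Approximating the Global Minimizer

We first bound the number of descending paths. We then analyze a beam search that is given an upper bound on $f^*$, and finally remove the need for that bound.

### 2.1 Counting Descending Paths

Let $A_{xz}=1$ if $x$ and $z$ are adjacent and $f(z)<f(x)$, and let $A_{xz}=0$ otherwise. The edges that bring paths into a node cannot also carry them out. This limits how much paths can both merge and branch.

**Lemma 2.** *On a $(d,k)$-graph, $\|A^s\|_{p\to p}\le3\kappa^s$ for all integers $s\ge0$ and all $p$ with $|1/p-1/2|\le\theta/2$.*

*Proof.* Assume $s\ge1$. First let $k<d/2$, so that $p=2$. The numerical radius of a matrix $M$ is $\omega(M)=\sup|v^*Mv|$, taken over complex unit vectors. It satisfies $\|M\|_{2\to2}\le2\omega(M)$ and Berger's inequality $\omega(M^s)\le\omega(M)^s$ (see Pearcy, 1966).

Put $\zeta=\sqrt{(d-k)/k}\ge1$. For an edge $xz$ assigned to $x$, use $|v_x||v_z|\le\frac12(\zeta|v_x|^2+|v_z|^2/\zeta)$. Each edge occurs in $A$ at most once, so

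$$
\omega(A)\le\tfrac12\big(k\zeta+(d-k)/\zeta\big)=\kappa .
$$

This proves the claim for $k<d/2$.

Now let $k=\lceil d/2\rceil$, and let $p'$ be conjugate to $p$. Let $O$ and $I$ be the diagonal matrices of row sums and column sums of $A$. Write $A=O^{1/p'}MI^{1/p}$, where $M_{xz}=O_{xx}^{-1/p'}I_{zz}^{-1/p}$ if $A_{xz}=1$, and $M_{xz}=0$ otherwise. Hölder's inequality gives

$$
|(Mv)_x|^p\le\sum_{z:A_{xz}=1}|v_z|^p/I_{zz}.
$$

Summing over $x$ shows that $\|M\|_{p\to p}\le1$. Since $I_{xx}+O_{xx}\le d$, it follows that

$$
\|A^s\|_{p\to p}\le d\Big(\max_{a\in\{0,\dots,d\}}a^{1/p}(d-a)^{1/p'}\Big)^{s-1}.
$$

For odd $d$ we have $p=2$, and the maximum is $\kappa$. For $d=2k$, the expression being maximized is log-concave in $a$ and equals $k$ at $a=k$. At $a=k\pm1$ it is at most

$$
\sqrt{k^2-1}\,\Big(\frac{k+1}{k-1}\Big)^{\theta/2}=k .
$$

So the maximum is again $\kappa$. Finally, $d\le3\kappa$ in both cases. ∎

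The range of $p$ for $d=2k$ comes from the integrality of degrees. It is the source of the logarithmic factor in (1).

### 2.2 The Beam Search Algorithm

For $\epsilon\in(0,1)$, let $h=\lceil L\rceil+1$ and $u_0=1$. For $i\in[h]$, set

$$
\tau_i=\frac{\alpha\lambda^i}{16(h-i+1)^2},\qquad u_i=\lambda u_{i-1}+4\tau_i,
$$

$$
\delta_i=\frac{(2d+2)^{-(h-i+2)}}{16},\qquad T_i=\Big\lceil\frac{2\log(2/\delta_i)}{\tau_i^2}\Big\rceil .
$$

Unrolling the recursion gives

$$
\lambda^i\le u_i\le(1+\alpha/2)\lambda^i\le\lambda^{i-1},\qquad u_h\le(1-\alpha/2)\epsilon. \tag{2}
$$

**Algorithm 1 (Beam-Descend).** *Input:* accuracy $\epsilon$, a guess $\phi$ for $f^*$, and a width $w$.

1. Draw independent uniform nodes $X_1,\dots,X_w$. Let $S_0$ be this list, keeping only the first occurrence of each node.
2. For $i=1,\dots,h$:
   - Observe each node of $\bigcup_{x\in S_{i-1}}\overline{\mathcal N}_x$ afresh $T_i$ times, obtaining empirical means $\widehat f_i$.
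   - For each $x\in S_{i-1}$: if $\widehat f_i(x)\le\phi+\lambda u_{i-1}+3\tau_i$, the only *child* of $x$ is $x$ itself. Otherwise its children are its neighbors $z$ with $\widehat f_i(z)\le\phi+\lambda u_{i-1}+\tau_i$.
   - List all children in the order of their parents, and keep only first occurrences. Call this list $C_i$. Let $S_i$ be its first $w$ entries, or all of it if it is shorter.
3. Return $S_h$.

The beam is ordered by ancestry, so a trap gains no priority from having a very low value. Since $\lambda^h\ge\lambda^2\epsilon$, the number of observations is at most

$$
(d+1)w\sum_iT_i\lesssim w\lambda^{-2h}\sum_{r\ge0}(r+1)^5\lambda^{2r}\lesssim \frac w{\epsilon^2}. \tag{3}
$$

**Lemma 3.** *There is a number $C_0\lesssim1$ such that the following holds. If $f$ is $(m,\nu)$-convex, $\phi\ge f^*$ and $w\ge C_0W$, then with probability at least $3/4$ the list $S_h$ contains a node of value at most $\phi+(1-\alpha/2)\epsilon$.*

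*Proof.* Call a node *live in round $i$* if it is good and has value at most $\phi+u_i$. The *leader* $y_i$ is the first live entry of $C_i$, or of $S_0$ when $i=0$. By (2), it suffices to show that in every round the leader exists and belongs to $S_i$.

**Step 1: estimation errors.** Call $x\in S_{i-1}$ *misled in round $i$* if $|\widehat f_i(z)-f(z)|>\tau_i$ for some $z\in\overline{\mathcal N}_x$. Given the past, this has probability at most $(d+1)\delta_i$.

Let $\mathcal T$ be the union, over all $i$, of the balls of radius $h-i+1$ around the nodes misled in round $i$. Then

$$
\mathbf E|\mathcal T|\le w\sum_i\delta_i(d+1)^{h-i+2}\le w/32 .
$$

Also $\sum_i(d+1)\delta_i\le1/16$. So, outside an event of probability at most $1/8$, we have $|\mathcal T|<w/2$ and no leader $y_{i-1}\in S_{i-1}$ is misled in round $i$. Assume both from now on.

An entry $z$ of $C_i$ has a lineage $z_0,\dots,z_i=z$, obtained by following the parents of retained occurrences. Call $z$ *clean* if, for every $l\le i$, the node $z_{l-1}$ was not misled in round $l$. Entries that are not clean lie in $\mathcal T$.

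Along a clean lineage, $f(z_l)\le\phi+u_l$ for all $l$. Moreover, if $z_l\ne z_{l-1}$, then $f(z_{l-1})>\phi+\lambda u_{l-1}+2\tau_l\ge f(z_l)$. Thus every move is descending, and by (2) a move in round $l$ starts in

$$
U_l=\{x:\lambda^l<f(x)-\phi\le\lambda^{l-2}\}.
$$

Each node belongs to at most two of the sets $U_l$.

**Step 2: the leader.** Suppose that $y_0,\dots,y_{i-1}$ exist and were retained. If $y_{i-1}$ is its own child, it is live in round $i$. Otherwise $f(y_{i-1})>\phi\ge f^*$, and Lemma 1 gives a good neighbor $z$ with

$$
f(z)\le\alpha f^*+\lambda f(y_{i-1})\le\phi+\lambda u_{i-1}.
$$

This neighbor is a live child. In either case $y_i$ exists, and the parent of every entry at or before $y_i$ is at or before $y_{i-1}$.

By induction, the lineage of such an entry is at or before the leader in every round. If the lineage is clean, then

$$
\text{for each } l,\text{ either } z_l=y_l\text{ or } z_l\text{ is bad.} \tag{4}
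$$

In particular, all clean entries before $y_i$ are bad. Since $|\mathcal T|<w/2$, the leader is retained provided there are at most $w/2$ of these entries.

This settles the case $W=1+\nu n$. Take $w\ge3(1+\nu n)$. There are at most $\nu n\le w/2$ bad nodes. Good nodes have density at least $1/(1+\nu n)$, so $y_0$ exists except with probability at most $e^{-3}<1/16$. In the rest of the proof, $W=\Phi(t)/(1-\nu)$.

**Step 3: the early rounds.** Let $M=\lceil3/(1-\nu)\rceil$; taking $C_0\ge4$ ensures $M\le w$. Let $j$ be the largest integer in $[1,h]$ with $48\nu b^j\le1$, or $j=0$ if there is none. Put $\bar t=h-j$. Then $\nu b^j\le1$ and $\bar t\le t+9$.

Except with probability at most $1/16$, the following holds.

- If $j=0$, one of $X_1,\dots,X_M$ is good.
- If $j\ge1$, no bad node is within distance $j$ of $X_1$.

In the second case, induction shows that $y_i$ is the first entry of its list for all $i\le j$, since the first child of $y_{i-1}$ is clean and good. We may therefore assume $\bar t\ge1$ and consider rounds $i>j$.

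A lineage ending at or before a leader starts at one of $X_1,\dots,X_M$. If $j\ge1$, it also passes through $y_j$ in round $j$. For a function $F\ge0$ on $V$, define

$$
F^{[l]}=\sum_{a=1}^M\max\{F(x):\operatorname{dist}(x,X_a)\le l\}.
$$

Bounding the maximum of $F^p$ by its sum over the ball and applying Jensen's inequality gives

$$
\mathbf E F^{[l]}\le M\,(3b^l/|V|)^{1/p}\,\|F\|_p . \tag{5}
$$

We will construct a random variable $\Xi$, depending only on the starting nodes, that bounds the number of clean entries before the leader in every round and satisfies

$$
\mathbf E\,\Xi\lesssim M\Phi(\bar t)\lesssim W. \tag{6}
$$

For a suitable $C_0$, Markov's inequality then gives $\Xi\le w/2$ except with probability $1/16$. The failure probabilities sum to at most $1/4$, as required.

**Step 4: the case $\theta=0$.** Let $Z_l=\sum_{s=0}^{h-l}A^s\mathbf 1_{\mathcal B}$. Thus $Z_l(x)$ counts the descending paths of length at most $h-l$ from $x$ to a bad node. Lemma 2 and $\kappa\ge\sqrt2$ give $\|Z_l\|_2\le11\kappa^{h-l}|\mathcal B|^{1/2}$. By (5), whatever the value of $\theta$,

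$$
\mathbf E Z_l^{[l]}\le20M\kappa^{\bar t}\,(\sqrt b/\kappa)^{l-j}\qquad(j\le l\le h). \tag{7}
$$

Every clean entry before a leader is the end of a path counted by $Z_j(z_j)$, and distinct entries are distinct nodes. So $\Xi=Z_j^{[j]}$ is a valid bound, and it satisfies (6) when $\theta=0$.

**Step 5: the case $d=2k$.** Let $l^*=j+\lceil\bar t/2\rceil$. We split the clean entries before $y_i$ into two groups.

The first group consists of those with $z_l=y_l$ for some $l\ge l^*$. Its size is at most $\sum_{l=l^*}^hZ_l^{[l]}$. Here $\sqrt b/\kappa\le\sqrt3/2$, so by (7) this sum has expectation

$$
\lesssim M\kappa^{\bar t}(\sqrt3/2)^{\bar t/2}\lesssim M\Phi(\bar t).
$$

For an entry of the second group, delete repetitions from $z_j,\dots,z_i$. This leaves a descending path $x_0,\dots,x_s$ with $s\le\bar t$ and $x_s\in\mathcal B$. The move out of $x_q$ occurs in a round between $j+q+1$ and $j+q+1+\bar t-s$. By (4) and Step 1,

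$$
x_q\in F_{s,q}:=\mathcal B\cap\bigcup_{l=j+q+1}^{j+q+1+\bar t-s}U_l\qquad\text{whenever }\bar t/2\le q<s. \tag{8}
$$

Let $Y_s(x)$ count the descending paths of length $s$ from $x$ to $\mathcal B$ that satisfy (8). We claim that there are a position $q$ and a set $F$ such that all these paths have $x_q\in F$, and

$$
|F|\le 8(\bar t-s+1)\,|\mathcal B|/\bar t .
$$

If $s\ge3\bar t/4+1$, then (8) applies to at least $\bar t/4$ positions, and $\sum_q|F_{s,q}|\le2(\bar t-s+1)|\mathcal B|$. Take the smallest of these sets. If $s<3\bar t/4+1$, take $q=s$ and $F=\mathcal B$.

It follows that $Y_s\le A^q(\mathbf 1_F\cdot A^{s-q}\mathbf 1_{\mathcal B})$ pointwise. Let $1/p=(1+\theta)/2$ and $1/p'=(1-\theta)/2$. Apply Lemma 2 in $\ell_p$, then Hölder's inequality on $F$, then Lemma 2 in $\ell_{p'}$:

$$
\|Y_s\|_p\le3\kappa^q|F|^\theta\,\|A^{s-q}\mathbf 1_{\mathcal B}\|_{p'}
\le9\kappa^s\Big(\frac{8(\bar t-s+1)}{\bar t}\Big)^\theta|\mathcal B|^{1/p}.
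$$

Hence $Y=\sum_{s\le\bar t}Y_s$ satisfies $\|Y\|_p\lesssim\Phi(\bar t)|\mathcal B|^{1/p}$. By (5) and $\nu b^j\le1$, we get $\mathbf EY^{[j]}\lesssim M\Phi(\bar t)$. The second group has size at most $Y^{[j]}$, so $\Xi=Y^{[j]}+\sum_{l=l^*}^hZ_l^{[l]}$ is a valid bound and satisfies (6). ∎

### 2.3 Unknown Minimum Value and Best-Arm Identification

To select a node from the beam, we use Median Elimination.

**Theorem 1 (Even-Dar et al., 2006).** *Given $K$ nodes, an accuracy $\xi\in(0,1)$ and $\delta\in(0,1/2)$, Median Elimination makes $O(K\xi^{-2}\log(1/\delta))$ observations. With probability at least $1-\delta$, it returns a node whose value is within $\xi$ of the best of the $K$.*

The original statement is for bounded observations. Its proof uses boundedness only through Hoeffding's tail bound, so it applies to sub-Gaussian noise.

**Theorem 2.** *For $\epsilon\le1/2$, we have $N^*\lesssim W/\epsilon^2$. The algorithm needs only uniform random nodes and neighbor lists.*

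*Proof.* Fix $w=\lceil C_0W\rceil$ and let $\epsilon_r=2^r\epsilon$. Since $W$ does not increase with $\epsilon$, this width suffices in Lemma 3 at every accuracy $\epsilon_r<1$. We proceed in stages, from the largest $r$ with $\epsilon_r<1$ down to $r=0$.

Stage $r$ starts with an interval of length at most $6\epsilon_r$ that contains $f^*$. In the first stage this is $[0,1]$. Cover the interval, including its endpoints, by a grid of $O(1/\alpha)$ points with spacing at most $\alpha\epsilon_r/4$. For each grid point $\phi$, run Algorithm 1 independently $r+2$ times at accuracy $\epsilon_r$, and pool all the outputs.

Some grid point lies in $[f^*,f^*+\alpha\epsilon_r/4]$. By Lemma 3, except with probability $4^{-r-2}$, the pool contains a node of value at most $f^*+(1-\alpha/4)\epsilon_r$.

Apply Theorem 1 to the pool with $\xi=\alpha\epsilon_r/4$ and $\delta=4^{-r-2}$. This gives an $\epsilon_r$-optimal node. Estimate its value to within $\epsilon_r$, again with failure probability $4^{-r-2}$. If the estimate is $v$, pass the interval $[v-2\epsilon_r,v+\epsilon_r]$ to the next stage. Output the node found in stage $0$.

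The total failure probability is at most $3\sum_{r\ge0}4^{-r-2}=1/4$. By (3) and Theorem 1, the cost is $\lesssim w\sum_r(r+2)^2\epsilon_r^{-2}\lesssim W/\epsilon^2$. ∎

## 3 Lower Bounds

### 3.1 Arbitrary Algorithms: Layered Graphs

The hard graph first merges almost all starting points into a narrow part. It then spreads them over many exits, only one of which leads to the minimizer.

**Theorem 3.** *For $\epsilon\le1/2$, $\nu\in[0,1)$ and $n\ge2$, we have $N^*\gtrsim W/\epsilon^2$, already for standard Gaussian noise.*

*Proof.* **Step 1: reduction to hidden exits.** A *$K$-family* consists of a reference function $f_0$, disjoint node sets $E_1,\dots,E_K$, and $(m,\nu)$-convex functions $f_1,\dots,f_K$ such that:

- $f_v=f_0$ outside $E_v$, and $|f_v-f_0|\le2\epsilon$ everywhere;
- all $\epsilon$-optimal nodes of $f_v$ lie in $E_v$.

Consider a successful algorithm with budget $N$, and let $N_v$ count its observations in $E_v$. The chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_v)\le2\epsilon^2\mathbf E_0N_v$. By the inequalities of Pinsker and Jensen, the output $\widehat x$ satisfies

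$$
\frac23\le\frac1K\sum_v\mathbf P_v(\widehat x\in E_v)\le\frac1K+\epsilon\sqrt{N/K}.
$$

For $K\ge2$, this gives $N\ge K/(36\epsilon^2)$. It remains to construct a family with $K\ge2$ and $K\gtrsim W$.

A single edge carries a 2-family with no bad nodes: take $f_0\equiv2\epsilon$ and lower either endpoint to $0$. Now let $\nu\le1/2$, and set

$$
\ell=\lceil\alpha^{-2}\rceil,\qquad Q=2d+1+\ell,\qquad X=\min\{\nu n,\Phi(t)\}.
$$

Note that $\lambda^\ell\le e^{-1/\alpha}\le\alpha$ and $W\le1+2X$. We will obtain $K\ge\max\{2,X/(d^7Q)\}$. The single edge suffices unless $X>2d^7Q$, which we assume in Steps 2–4.

**Step 2: the graph.** Given pairs $(a_1,c_1),\dots,(a_P,c_P)$, let level $V_i$, for $0\le i\le P$, be a copy of

$$
[c_1]\times\dots\times[c_i]\times[a_{i+1}]\times\dots\times[a_P].
$$

Join $x\in V_{i-1}$ to $z\in V_i$ if they agree outside coordinate $i$. Then $x$ has $c_i$ neighbors in the next level, and $z$ has $a_i$ neighbors in the previous one. Every node of $V_0$ has a path through successive levels to every node of $V_P$, and the graph is connected.

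Let $j\ge1$ be the least integer with $b^j\ge Q/\nu$, so that $j<J+1+\log_bQ$. Put $k'=\min\{k,\lfloor(d-1)/2\rfloor\}$ and $\sigma=k'/(d-k')<1$. With exponents denoting repetition, use the sequence

$$
(b,1)^j,\ (1,1),\ (d-k',k')^r,\ (1,1),\ (k,k)^s,\ (1,1),\ (k',d-k')^r,\ (1,1)^\ell .
$$

Here $q=2r+s$ is an even integer, chosen in Step 4, and

$$
r=\begin{cases}q/2&\text{if }d\ne2k,\\ \min\big\{q/2,\ \lceil\log(q+1)/\log(1/\sigma)\rceil\big\}&\text{if }d=2k.\end{cases}
$$

In both cases $(s+1)\sigma^r\le1$. All degrees are at most $d$, because $a_i+c_{i+1}\le d$. Assign the edges before the block $(k',d-k')^r$ to their earlier endpoints, and all other edges to their later endpoints. No node receives more than $k$ edges, so this is a $(d,k)$-graph. For $k=1$ it is a tree.

Let $H=j+q+3$. The levels after $H$ form $K$ disjoint paths of $\ell$ nodes each, which are the exits $E_v$. Their number is

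$$
K=K(q)=\big(k'(d-k')\big)^rk^s .
$$

If $d\ne2k$, then $K(q)=\kappa^q$. If $d=2k$, then $K(q)=\kappa^q(1-k^{-2})^r$, with $r$ nondecreasing in $q$. In both cases, the definition of $\theta$ gives

$$
K(q)\ge\tfrac34\Phi(q),\qquad K(q+2)\le\kappa^2K(q). \tag{9}
$$

For $i\le j$ we have $|V_i|=b^{j-i}K$. The later levels contain

$$
\Big(2\sum_{u=0}^r\sigma^u+(s+1)\sigma^r+\ell\Big)K\le QK\le\nu|V_0| \tag{10}
$$

nodes, where we used $1/(1-\sigma)\le d$. In total, $|V|\le3b^jK\le3bQK/\nu$.

**Step 3: the functions.** Suppose that

$$
\text{(i)}\ \ j+q+4<L,\qquad\qquad\text{(ii)}\ \ 3bQK(q)\le\nu n .
$$

Condition (ii) gives $|V|\le n$. Condition (i) gives $\lambda^H(1-\lambda^\ell)\ge\lambda^{H+1}>\epsilon$. So we can choose $\mu\in(0,1]$ with $\mu\lambda^H(1-\lambda^\ell)\in(\epsilon,2\epsilon]$.

Let $f_0=\mu\lambda^{\min\{i,H\}}$ on $V_i$. Let $f_v=\mu\lambda^i$ on $E_v\cap V_i$, and $f_v=f_0$ elsewhere. The minimizer of $f_v$ is the end of $E_v$, and no node outside $E_v$ is $\epsilon$-optimal.

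Since $c_1=\dots=c_j=1$, every node in levels $0,\dots,j$ has a path through successive levels to this minimizer. The decreases along the path are $\mu\alpha\lambda^i$, so it is $m$-strongly convex. By (10), $f_v$ is $(m,\nu)$-convex, and we have a $K$-family.

**Step 4: the choice of $q$.** From $X>2d^7Q$ we get $t>7+\log_bQ$ and $\nu n>3bQ$. Thus $q=0$ satisfies (i) and (ii). Take the largest even $q$ that satisfies both.

If $q+2$ violates (i), then $q>t-7-\log_bQ$, and (9) gives $K\ge\frac34\Phi(t)/(\kappa^7Q)$. If it violates (ii), then (9) gives $K\ge\nu n/(3bQ\kappa^2)$. Either way $K\ge X/(d^7Q)>2$. This proves the theorem for $\nu\le1/2$.

**Step 5: the case $\nu>1/2$.** Let $M=\lfloor\frac12\min\{n,1/(1-\nu)\}\rfloor\ge1$. Construct the family above for bad fraction $1/2$ and size bound $n/M$. Take $M$ copies of its graph and reference function. Choose one degree-one node in each copy, and join these nodes by a path.

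The result is a $(d,k)$-graph. For $k=1$ it is a tree, and for $k\ge2$ each chosen node can receive one more edge.

Lower a single exit in a single copy. At least half of that copy is good, which is a fraction at least $1/(2M)\ge1-\nu$ of all nodes. We thus obtain an $MK$-family. Replacing $\nu$ by $1/2$ lowers $t$ by at most $1$, so

$$
MK\gtrsim\min\{n,M\Phi(t)\}\gtrsim\min\{n,\Phi(t)/(1-\nu)\}\gtrsim W. \qquad∎
$$

### 3.2 Restarts: Local Search and Simulated Annealing

A *walker* occupies one node at a time. Its first step draws a uniform node. In each later step it stays, moves to a neighbor, or restarts at a uniform node. Before the step, it sees the exact value of its node and the exact values of the neighbors, which are listed in a fresh random order. It may remember everything it has seen, but it does not see node identities.

A walker can simulate Gaussian noise. So Explore-Descend with random tie-breaking and simulated annealing are walkers, for any sampling budgets, temperature schedule and restart rule.

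**Theorem 4.** *Let $d\ge4$ be even, $\rho=(d-1)/2$, $\nu\in(0,1)$ and $\epsilon\le1/2$. There is an $(m,\nu)$-convex function on a tree of maximum degree at most $d$ on which every walker needs $\gtrsim\rho^t$ steps to visit an $\epsilon$-optimal node with probability $2/3$.*

*Proof.* Let $c=d/2$ and $H=\lceil L\rceil-3$. Let $j$ be the least integer with $b^j\ge d^3/\nu$, so that $j<J+5$. If $H\le j$, then $t\le8$ and the claim is trivial. Assume $H>j$.

Build a main tree with levels $0,\dots,H$ and a single node at level $H$. A node at level $i$ has $b$ neighbors at level $i-1$ if $1\le i\le j$, and $c$ such neighbors if $i>j$. Continue from level $H$ by an exit path of $\ell+1$ further nodes, where $\ell=\lceil\alpha^{-2}\rceil$. Give level $i$ the value $\lambda^i$, also along the exit.

To every node at a level $i$ with $j<i\le H$, attach $c-1$ *traps*. A trap is a complete $b$-ary tree with depths $1,\dots,r_i$, attached by its root, where $r_i$ is the least integer with $b^{r_i-1}\ge\rho^{i-j}$. Its nodes have value $\lambda^{i+1}$ at odd depths and $\lambda^i$ at even depths. All degrees are at most $d$.

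Let $n_0=b^jc^{H-j}$ be the size of level $0$. A trap at level $i$ has at most $2b\rho^{i-j}$ nodes. Since $\rho/c=1-1/d$, all traps together have at most

$$
n_0b^{-j}\cdot2bc\sum_{u\ge1}(\rho/c)^u\le n_0b^{-j}d^3\le\nu n_0
$$

nodes. All other nodes are good. Every node outside the exit exceeds the minimum by at least $\lambda^{H+1}(1-\lambda^\ell)\ge\lambda^{H+2}>\epsilon$. So the walker must reach the exit.

Define a potential by

$$
\psi=\begin{cases}\rho^{\max\{i-j,0\}}&\text{at level } i \text{ of the main tree},\\ \rho^{i-j}b^{-r}&\text{at depth } r \text{ of a trap attached at level } i,\\ \rho^{H+1-j}&\text{on the exit.}\end{cases}
$$

Given the past, the walker moves to neighbors of equal value with equal probability. We check that, before the exit is reached, every kind of step increases $\psi$ by $\lesssim1$ in expectation.

- From a level $i\le j$, any move leads to a potential of at most $\rho$.
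- From a level $i>j$, moving to level $i-1$ lowers $\psi$. The other $c$ neighbors have equal values. A move to one of them multiplies $\psi$ on average by $(\rho+(c-1)/b)/c\le1$.
- At an internal node of a trap, all $d$ neighbors have equal values. A move multiplies $\psi$ on average by $(b+b\cdot b^{-1})/d=1$.
- From a leaf of a trap, a move leads to a potential of at most $1$.
- A uniform draw gives the mean of $\psi$. Each depth of a trap at level $i$ has total potential $\rho^{i-j}/b$, and $r_i\le i-j+1$. So the mean is at most $1+\sum_{u\ge1}(u+2)(\rho/c)^u+(\ell+1)\lesssim1$.

Stop the walker when it reaches the exit. After $N$ steps its expected potential is $\lesssim N$. Success with probability $2/3$ therefore requires $N\gtrsim\rho^{H+1-j}\gtrsim\rho^t$. ∎

For fixed $d,m,\nu$, walkers thus need at least order $\epsilon^{-\log\rho/\log(1+m)}$ steps, even with exact values. On every tree, Theorem 2 uses at most order $\epsilon^{-2-\log\sqrt b/\log(1+m)}$ noisy observations. The first exponent is larger whenever $d-1>4(1+m)^4$, and the ratio of the exponents tends to $2$ as $d\to\infty$.

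## 4 Conclusions and Future Work

Formula (1) shows how far the hypothesis of Nguyen et al. can be weakened by allowing exceptional nodes. Independence of the graph size survives whenever a positive fraction of the nodes are good. The rate $\epsilon^{-2}$ survives only down to a threshold accuracy. Beyond it, beam search is optimal, while restarting a single searcher can be polynomially worse.

We have not optimized the polynomial factors in $d$ and $m$. The algorithm needs to know $m$, and it uses $\nu$ and $k$ to set its width. The analysis also relies on a degree bound that counts incoming and outgoing edges together. It remains to find the rates on specific graphs, such as the product graphs that arise in content optimization.
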